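\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\D}{\mathcal{D}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]

\title{An Elementary Proof of Harris Ergodicity for\\ Asynchronous and Distributed Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous and distributed data augmentation (ADDA) speeds up a parent data augmentation (DA) algorithm by refreshing only part of the missing data in most iterations. Zhou, Khare and Srivastava proved that ADDA is Harris ergodic whenever its parent is Harris ergodic and has an absolutely continuous kernel. Their proof depends on the convergence and recurrence theory of general state space chains. We prove the same theorem in a few lines from the definitions, without using any result of that theory. We also give short proofs of their three geometric ergodicity theorems, using Harris' drift and minorization theorem. For logistic regression the conclusion improves to uniform ergodicity. For the Bayesian lasso and the linear mixed-effects model, some of the hypotheses are removed.
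\end{abstract}

\section{Introduction}

A DA algorithm samples a posterior distribution by alternating two draws. The I step draws missing data given the parameter, and the P step draws the parameter given the missing data. For large data sets the I step dominates the cost. The ADDA algorithm of Zhou, Khare and Srivastava \cite{ZKS} divides this step among $k$ workers. With probability $\epsilon$ it waits for all of them, and otherwise it continues once a fraction $r$ have reported. The main theorem of \cite{ZKS}, their Theorem 2.1, justifies this scheme: under an absolute continuity condition, ADDA inherits Harris ergodicity from its parent. All our references to \cite{ZKS} are to the arXiv version.

The substantial part of that theorem is Harris recurrence. The proof in \cite{ZKS} shows that the chain cannot stay forever in a null set and then applies Theorem 6 of Roberts and Rosenthal \cite{RR}. The implication needed from that theorem is itself derived from two deeper results. One is the total variation convergence of an irreducible aperiodic chain with a stationary distribution from almost every starting point. The other is the existence of an absorbing Harris set for a recurrent chain \cite[Theorem 9.0.1]{MT}.

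There are other ways to analyze chains of this kind. Tierney \cite{Tie} obtains Harris recurrence of absolutely continuous and Metropolis kernels from the theory of bounded harmonic functions of recurrent chains. Asmussen and Glynn \cite{AG} give a short proof for chains with a transition density, based on the ergodic theorem. More recently, Forr\'e \cite{For} has proved convergence in total variation without recurrence theory, using Lebesgue decompositions and a contraction argument.

Our proof needs none of these tools. It concerns a single function, the probability of never visiting a given set. Integrating this function against the posterior shows that it vanishes almost everywhere, and taking its supremum then shows that it vanishes everywhere. The first step is the classical argument for Poincar\'e recurrence. The second uses the mixture representation of ADDA from \cite{ZKS}, and uses absolute continuity to remove a null set as in \cite{Tie, ZKS}. Our contribution is to observe that these two steps, applied to this function, make a complete proof.

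Section \ref{sec:adda} defines the chain and states the main theorem. Section \ref{sec:app} treats the three models for which \cite{ZKS} also establish geometric ergodicity, and Section \ref{sec:disc} discusses the scope of the results. All proofs are in Supplementary Section \ref{sec:supp}. A reader interested only in the main theorem needs Sections \ref{sec:adda} and \ref{pf:harris}.

\section{Asynchronous and Distributed Data Augmentation (ADDA)}\label{sec:adda}

\subsection{The General Framework}\label{sec:frame}

Let $\theta$ be the parameter, $\D=(\D_1,\dots,\D_k)$ the missing data, and $\Pi$ their joint posterior distribution. We suppress the observed data in the notation and write $f(\theta\mid\D)$ and $f(\D\mid\theta)$ for the conditional densities of $\Pi$. The blocks are conditionally independent, so that $f(\D\mid\theta)=\prod_{i}f_i(\D_i\mid\theta)$. One iteration moves from $(\D,\theta)$ to $(\D',\theta')$ in two steps.
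\begin{description}
\item[AD-I step:] The workers independently draw $\tilde\D_i\sim f_i(\cdot\mid\theta)$, and a set $S$ of them report. With probability $\epsilon$ the set $S$ is $\{1,\dots,k\}$. Otherwise it is an $r$-fraction of the workers, selected with probabilities that may depend on $\theta$. Put $\D_i'=\tilde\D_i$ for $i\in S$ and $\D_i'=\D_i$ for $i\notin S$.
\item[AD-P step:] The manager draws $\theta'\sim f(\cdot\mid\D')$.
\end{description}
Given $\theta$, the set $S$ is independent of the old and the new blocks. This makes explicit the convention of \cite{ZKS}, where the selection probabilities are functions of $\theta$ and a reported block has density $f_i(\cdot\mid\theta)$. The parent DA algorithm always takes $S=\{1,\dots,k\}$.

\subsection{Markov Property and Harris Ergodicity}

The states $\Phi_t=(\D^{(t)},\theta^{(t)})$ form a Markov chain. Its kernel is the mixture
\begin{equation}\label{eq:mix}
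K=\epsilon K_{\DA}+(1-\epsilon)K_{\AD},
\end{equation}
where $K_{\DA}$ is the parent kernel and $K_{\AD}$ is the kernel of an iteration with a partial update. For a kernel $P$ we write $Pg(z)=\int g(z')P(z,dz')$. All sets and functions are measurable.

As in \cite{ZKS}, \emph{Harris ergodic} means irreducible, aperiodic and Harris recurrent, with stationary distribution $\Pi$. For a kernel $P$ these requirements read as follows; see \cite[Section 2]{RR}.
\begin{description}
\item[Invariance:] $\Pi P=\Pi$.
\item[Aperiodicity:] There are no disjoint sets $E_1,\dots,E_d$ of positive $\Pi$-measure, with $d\ge2$, such that $P(z,E_{j+1})=1$ for all $j$ and all $z\in E_j$. Here $E_{d+1}=E_1$.
\item[Harris recurrence:] If $\Pi(A)>0$, then from every starting point the chain visits $A$ infinitely often with probability one. This property includes $\Pi$-irreducibility.
\end{description}

\begin{thm}[{\cite[Theorem 2.1]{ZKS}}]\label{thm:harris}
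Suppose that $K_{\DA}$ is Harris ergodic and that $K_{\DA}(z,\cdot)\ll\Pi$ for every state $z$. Then $K$ is Harris ergodic for every $\epsilon>0$.
\end{thm}

See Supplementary Section \ref{pf:harris} for the proof. Once invariance has been checked, the argument uses nothing about ADDA except \eqref{eq:mix}. It therefore applies to any other rule for partial updates that preserves $\Pi$. It places no condition on the state space.

\section{Applications}\label{sec:app}

The chain is \emph{geometrically ergodic} if there are a finite function $C$ and a constant $\rho<1$ with $\|K^t(z,\cdot)-\Pi\|_{\TV}\le C(z)\rho^t$ for every state $z$ and every $t\ge1$. It is \emph{uniformly ergodic} if $C$ can be taken constant. In their three examples, the authors of \cite{ZKS} avoid minorizing the asynchronous kernel by constructing drift functions on the joint space that are unbounded off compact sets. This calls for many terms and for bounds on negative moments.

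Those estimates can be avoided, because a minorization for the parent gives one for ADDA at the cost of a factor $\epsilon$. Such comparisons of kernels are standard; see, for example, \cite{JRR}. Let $T_{\DA}$ be the kernel that moves from $\D$ to $\D'$ by drawing $\theta\sim f(\cdot\mid\D)$ and then $\D'\sim f(\cdot\mid\theta)$. Call a set \emph{small} if the measures $T_{\DA}(\D,\cdot)$, for $\D$ in that set, all dominate one nonzero measure.

\begin{lem}\label{lem:drift}
Let $V(\D)=\sum_iV_i(\D_i)$ with $0\le V_i<\infty$, and suppose that $\bar V(\theta)=E\{V(\D)\mid\theta\}$ is finite for every $\theta$. Suppose also that $\{V\le v\}$ is small for every $v>0$, and that
\[
T_{\DA}V\le\gamma V+L\qquad\text{for constants }0\le\gamma<\epsilon\text{ and }0\le L<\infty .
\]
Then there are constants $C<\infty$ and $\rho<1$ such that, for every $(\D,\theta)$ and $t\ge1$,
\[
\|K^t((\D,\theta),\cdot)-\Pi\|_{\TV}\le C\{1+V(\D)+\bar V(\theta)\}\rho^t .
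\]
\end{lem}

The lemma is proved in Supplementary Section \ref{pf:drift}. Its hypotheses involve only $\epsilon$ and the parent chain. In each model below, the latent variables are independent given $\theta$ and may be divided among the workers in any way.

\subsection{ADDA for Bayesian Logistic Regression}

Let $y_j\sim\mathrm{Binomial}\{s_j,1/(1+e^{-x_j^\top\beta})\}$ independently for $j=1,\dots,n$, with prior $\beta\sim N(\mu_\beta,\Sigma_\beta)$. The P\'olya-Gamma DA algorithm \cite{PSW} has $\theta=\beta$, $\D=\omega\in(0,\infty)^n$, and
\[
\omega_j\mid\beta\sim\mathrm{PG}(s_j,|x_j^\top\beta|),\qquad
\beta\mid\omega\sim N(\Sigma_\omega d,\Sigma_\omega),
\]
where $\Sigma_\omega=(\sum_j\omega_jx_jx_j^\top+\Sigma_\beta^{-1})^{-1}$ and $d=\sum_j(y_j-s_j/2)x_j+\Sigma_\beta^{-1}\mu_\beta$. The $\mathrm{PG}(s,\psi)$ density at $w$ is $\cosh^s(\psi/2)e^{-\psi^2w/2}p_s(w)$, where $p_s$ is the $\mathrm{PG}(s,0)$ density.

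\begin{thm}\label{thm:pg}
The P\'olya-Gamma ADDA chain is uniformly ergodic for every $\epsilon>0$.
\end{thm}

Theorem 3.1 of \cite{ZKS} gives geometric ergodicity, using a series estimate for negative moments of the P\'olya-Gamma distribution. Our proof, in Supplementary Section \ref{pf:pg}, takes $V=0$. For binary responses, uniform ergodicity of the parent is due to Choi and Hobert \cite{CH}. Brown and Khare \cite{BK} derive it from a uniform second moment bound for $\beta$ and a local minorization, and we check smallness in the same way. A uniform second moment bound also appears in \cite{ZKS}.

\subsection{ADDA for Bayesian High Dimensional Variable Selection}

The Bayesian lasso has $y\sim N(X\beta,\sigma^2I_n)$ and $\beta\sim N(0,\sigma^2D_\tau)$, where $D_\tau=\diag(\tau_1,\dots,\tau_p)$. The $\tau_j$ have independent exponential priors with rate $\lambda^2/2$, and $\sigma^2$ has an $\text{Inverse-Gamma}(\alpha,b)$ prior, with $\alpha,b,\lambda>0$. Here $\theta=(\beta,\sigma^2)$ and $\D=\tau$. Put
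\[
A_\tau=X^\top X+D_\tau^{-1},\qquad \hat\beta=A_\tau^{-1}X^\top y,\qquad
R_\tau=y^\top(y-X\hat\beta)=\|y-X\hat\beta\|^2+\hat\beta^\top D_\tau^{-1}\hat\beta .
\]
The P step draws
\[
\sigma^2\mid\tau\sim\text{Inverse-Gamma}(n/2+\alpha,\,R_\tau/2+b),\qquad
\beta\mid\sigma^2,\tau\sim N(\hat\beta,\sigma^2A_\tau^{-1}).
\]
In the I step the reciprocal $1/\tau_j$ is inverse Gaussian. With $u=\beta/\sigma$, the density and mean of $\tau_j$ are
\begin{equation}\label{eq:tau}
f(\tau_j\mid\theta)=\frac{\lambda}{\sqrt{2\pi\tau_j}}\exp\Big(\lambda|u_j|-\frac{u_j^2}{2\tau_j}-\frac{\lambda^2\tau_j}{2}\Big),\qquad
E(\tau_j\mid\theta)=\frac{|u_j|}{\lambda}+\frac1{\lambda^2}.
\end{equation}
These formulas also hold when $u_j=0$.

\begin{thm}\label{thm:bl}
The Bayesian lasso ADDA chain is geometrically ergodic for every $\epsilon>0$ and all $n,p\ge1$.
\end{thm}

Theorem 3.2 of \cite{ZKS} assumes $n\ge3$ and is proved with a drift function of six terms. Our proof, in Supplementary Section \ref{pf:bl}, keeps only $\sum_j\tau_j$. The idea of controlling this term through $\beta^\top D_\tau^{-1}\beta$ comes from the analysis of the ordinary Bayesian lasso sampler by Khare and Hobert \cite{KH}, and is also used in \cite{ZKS}.

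\subsection{ADDA for Linear Mixed-Effects Modeling}

Let $y_j=X_j\beta+Z_jb_j+e_j$ for $j=1,\dots,m$, with $\beta\in\mathbb R^p$ and independent $b_j\sim N_q(0,\Sigma)$ and $e_j\sim N(0,\sigma^2I)$. The priors are $\sigma^2\sim M/\chi^2_a$, $\beta\mid\sigma^2\sim N(0,\sigma^2V_\beta^{-1})$ and $\Sigma\sim\mathrm{IW}(W,s)$, where $M,a>0$, $V_\beta,W\succ0$ and $s>q+1$. As in Theorem 3.3 of \cite{ZKS}, the working parameter $\Gamma$ of the marginal DA algorithm is fixed at the identity. Thus $\theta=(\beta,\sigma^2,\Sigma)$ and $\D=b=(b_1,\dots,b_m)$.

Stack the responses into $y\in\mathbb R^n$ and the $X_j$ into $X$, and put
\[
Z=\diag(Z_1,\dots,Z_m),\quad B=Z^\top Z+\sigma^2I_m\otimes\Sigma^{-1},\quad F=X^\top X+V_\beta,\quad H=XF^{-1}X^\top .
\]
The I step draws $b\mid\theta\sim N\{B^{-1}Z^\top(y-X\beta),\sigma^2B^{-1}\}$. With $w=y-Zb$, the P step draws $\Sigma\mid b\sim\mathrm{IW}(W+\sum_jb_jb_j^\top,m+s)$ and, independently,
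\[
\sigma^2\mid b\sim\frac{w^\top(I-H)w+M}{\chi^2_\nu},\qquad
\beta\mid\sigma^2,b\sim N(F^{-1}X^\top w,\sigma^2F^{-1}).
\]
The analysis in \cite{ZKS} takes $\nu=n+a-p$, whereas the priors above give $\nu=n+a$. We cover both by leaving $\nu$ free. Changing $\nu$ only changes the power of $\sigma^2$ in the prior. The posterior is proper for every $\nu>0$, because integrating out $(\beta,\sigma^2)$ leaves a bounded function of $b$ times the prior of $(b,\Sigma)$.

\begin{assump}\label{as:lme}
Each $Z_j^\top Z_j$ is positive definite, $\nu>2$, and
\[
H+\frac{p+mq}{\nu-2}(I-H)\prec\epsilon I .
\]
\end{assump}

\begin{thm}\label{thm:lme}
Under Assumption \ref{as:lme}, the mixed-effects ADDA chain is geometrically ergodic.
\end{thm}

For $\nu=n+a-p$, the matrix inequality is Assumption 3.1(c) of \cite{ZKS}, in which $\nu>2$ is implicit. It implies the same inequality for every larger $\nu$. We do not need their further conditions $X^\top X\succ0$ and $s-q-1>(1-\epsilon)m/\epsilon$. Their drift function has seven terms. Our proof, in Supplementary Section \ref{pf:lme}, keeps only $\|y-Zb\|^2$ and condenses their estimate of that term.

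\section{Discussion}\label{sec:disc}

The independence convention in Section \ref{sec:frame} cannot simply be dropped. Let $\theta$ be constant, let $k=2$ and $r=1/2$, and let $\D_1,\D_2$ be independent fair bits. Suppose that a draw of $0$ always finishes before a draw of $1$, with ties broken at random. A partial update then reports the smaller of two fresh bits. Started from $\Pi$, it lowers the mean of $\D_1+\D_2$ from $1$ to $3/4$, so $\Pi$ is not invariant. An implementation in which running times depend on the sampled values therefore needs a separate check of invariance.

Theorem \ref{thm:harris} holds for every $\epsilon>0$, whereas Lemma \ref{lem:drift} asks for a drift rate below $\epsilon$. This costs nothing in the first two examples, where the rate can be made arbitrarily small. In the third it is the source of the matrix inequality in Assumption \ref{as:lme}, which we do not claim to be necessary.

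\appendix
\section{Supplementary Proofs}\label{sec:supp}

\subsection{Proof of Theorem \ref{thm:harris}}\label{pf:harris}

\emph{Invariance.} Let $(\D,\theta)\sim\Pi$. Given $\theta$ and $S$, the AD-I step replaces some of the independent blocks by independent copies, so $(\D',\theta)\sim\Pi$. The AD-P step redraws $\theta$ from its conditional distribution, so $(\D',\theta')\sim\Pi$.

\medskip\noindent
\emph{Aperiodicity.} By \eqref{eq:mix}, $K(z,E)=1$ implies $K_{\DA}(z,E)=1$. A cycle of sets for $K$ would thus be a cycle for $K_{\DA}$, which has none.

\medskip\noindent
\emph{Harris recurrence.} Fix $A$ with $\Pi(A)>0$, and let
\[
g(z)=\Pr(\Phi_t\notin A\text{ for all }t\ge0\mid\Phi_0=z).
\]
Then $K^tg$ is the probability of avoiding $A$ from time $t$ onward, so $g\le K^tg$. By invariance the two sides have the same integral under $\Pi$, so they agree almost everywhere. Since $\Pi(A)>0$, there is a point $z_0\in A$ with
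\[
K^tg(z_0)=g(z_0)=0\qquad\text{for all }t\ge0 .
\]
As $K^t\ge\epsilon^tK_{\DA}^t$, the parent chain started at $z_0$ almost surely never visits $\{g>0\}$. The parent is Harris recurrent, so this set is $\Pi$-null. Absolute continuity now gives $K_{\DA}g=0$ at every state, and hence
\[
g\le Kg=(1-\epsilon)K_{\AD}\,g\le(1-\epsilon)\sup g .
\]
Taking the supremum gives $g\equiv0$. Thus $K^tg\equiv0$ for all $t$, which says that from every starting point the chain almost surely visits $A$ infinitely often. \qed

\subsection{Proof of Lemma \ref{lem:drift}}\label{pf:drift}

We use Harris' theorem in the following form \cite[Theorem 1.2]{HM}. Let $P$ be a Markov kernel and $V$ a finite nonnegative function with $PV\le\kappa V+L$, where $0\le\kappa<1$ and $0\le L<\infty$. Suppose that, for some $v>2L/(1-\kappa)$, the measures $P(z,\cdot)$ with $V(z)\le v$ all dominate one nonzero measure. Then $P$ has a unique invariant distribution $\pi$, and there are $C<\infty$ and $\rho\in(0,1)$ with $\|P^t(z,\cdot)-\pi\|_{\TV}\le C\{1+V(z)\}\rho^t$ for all $z$ and all $t\ge0$.

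As noted in \cite[Section A.2]{ZKS}, the sequence $\{\D^{(t)}\}_{t\ge1}$ is a Markov chain. Its kernel $T$ draws $\theta\sim f(\cdot\mid\D)$ and then performs the AD-I step, so it preserves the $\D$-marginal $\pi$ of $\Pi$. In the AD-I step we have $V_i(\D_i')\le V_i(\D_i)1\{i\notin S\}+V_i(\tilde\D_i)$, and $i\notin S$ has probability at most $1-\epsilon$. This gives the bound, also used in \cite{ZKS},
\begin{equation}\label{eq:step}
E\{V(\D')\mid\D,\theta\}\le(1-\epsilon)V(\D)+\bar V(\theta).
\end{equation}
Averaging over $\theta\sim f(\cdot\mid\D)$ yields $TV\le(1-\epsilon+\gamma)V+L$. Also $T\ge\epsilon T_{\DA}$, so Harris' theorem applies to $T$.

Start the ADDA chain at $(\D,\theta)$ and condition on $\D^{(1)}$. For $t\ge1$, the law of $\D^{(t)}$ is within $C\{1+EV(\D^{(1)})\}\rho^{t-1}$ of $\pi$, and $EV(\D^{(1)})\le V(\D)+\bar V(\theta)$ by \eqref{eq:step}. The law of $\Phi_t$ and $\Pi$ are obtained from these two marginals by the same draw of $\theta$ given $\D$. Their total variation distance therefore satisfies the same bound. \qed

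\subsection{Proof of Theorem \ref{thm:pg}}\label{pf:pg}

Since $\Sigma_\omega\preceq\Sigma_\beta$, we have for every $\omega$
\[
E(\|\beta\|^2\mid\omega)=\tr\Sigma_\omega+\|\Sigma_\omega d\|^2\le\tr\Sigma_\beta+\|\Sigma_\beta\|_{\mathrm{op}}^2\|d\|^2=:c .
\]
Given $\omega$, the event $\|\beta\|^2\le2c$ therefore has probability at least $1/2$. On this event, because $\cosh\ge1$,
\[
f(\omega'\mid\beta)\ge\prod_{j=1}^n\exp(-c\|x_j\|^2\omega_j')\,p_{s_j}(\omega_j').
\]
Half of the right side is a lower bound for the density of $T_{\DA}(\omega,\cdot)$, whatever the value of $\omega$. So the whole space is small, and Lemma \ref{lem:drift} with $V=0$ and $\gamma=L=0$ gives uniform ergodicity. \qed

\subsection{Proof of Theorem \ref{thm:bl}}\label{pf:bl}

Take $V(\tau)=\sum_j\tau_j$. By \eqref{eq:tau}, $\bar V(\theta)=\|u\|_1/\lambda+p/\lambda^2$, which is finite. Since $\hat\beta^\top D_\tau^{-1}\hat\beta\le R_\tau$ and $D_\tau^{-1}\preceq A_\tau$,
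\[
E\Big(\sum_j\frac{u_j^2}{\tau_j}\Bigm|\tau\Big)
=\frac{n+2\alpha}{R_\tau+2b}\,\hat\beta^\top D_\tau^{-1}\hat\beta+\tr(D_\tau^{-1}A_\tau^{-1})
\le n+2\alpha+p=:c .
\]
The Cauchy--Schwarz inequality gives $\|u\|_1^2\le V(\tau)\sum_ju_j^2/\tau_j$, so $E(\|u\|_1^2\mid\tau)\le cV(\tau)$. This one estimate gives both remaining hypotheses of Lemma \ref{lem:drift}. First,
\[
T_{\DA}V\le\frac{\sqrt{cV}}{\lambda}+\frac p{\lambda^2}\le\frac\epsilon2V+\frac{c}{2\epsilon\lambda^2}+\frac p{\lambda^2}.
\]
Second, if $V(\tau)\le v$, then $\|u\|_1^2\le2cv$ with conditional probability at least $1/2$. By \eqref{eq:tau}, the density of $T_{\DA}(\tau,\cdot)$ at $\tau'$ is then at least
\[
\frac12\prod_{j=1}^p\frac{\lambda}{\sqrt{2\pi\tau_j'}}\exp\Big(-\frac{cv}{\tau_j'}-\frac{\lambda^2\tau_j'}2\Big),
\]
so $\{V\le v\}$ is small. \qed

\subsection{Proof of Theorem \ref{thm:lme}}\label{pf:lme}

Take $V(b)=\|w\|^2=\sum_j\|y_j-Z_jb_j\|^2$, and put $G=ZB^{-1}Z^\top$. Since $B\succeq Z^\top Z$ and $F\succeq X^\top X$, the symmetric matrices $G$ and $H$ have eigenvalues in $[0,1]$. Their ranks are at most $mq$ and $p$, respectively.

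Given $\theta$, the vector $y-Zb$ has mean $(I-G)y+GX\beta$ and covariance $\sigma^2G$. In an orthonormal eigenbasis of $G$, each coordinate of this mean is a convex combination of the corresponding coordinates of $y$ and $X\beta$. Hence
\[
\bar V(\theta)\le\|y\|^2+\|X\beta\|^2+mq\,\sigma^2<\infty .
\]
In the P step, $X\beta\mid\sigma^2,b\sim N(Hw,\sigma^2H)$, so
\[
E(\|X\beta\|^2\mid\sigma^2,b)\le w^\top Hw+p\sigma^2,\qquad
E(\sigma^2\mid b)=\frac{w^\top(I-H)w+M}{\nu-2}.
\]
With $c=(p+mq)/(\nu-2)$, these bounds combine to give
\[
T_{\DA}V(b)\le w^\top\{H+c(I-H)\}w+\|y\|^2+cM\le\gamma V(b)+\|y\|^2+cM,
\]
where $\gamma$ is the largest eigenvalue of $H+c(I-H)$. By Assumption \ref{as:lme}, $\gamma<\epsilon$.

Finally, $Z$ has full column rank, so the set $\{V\le v\}$ is compact; we may assume it is nonempty. The density $f(\theta\mid b)$ is positive and jointly continuous, so $h(\theta)=\min_{V(b)\le v}f(\theta\mid b)$ is positive and continuous. Whenever $V(b)\le v$, the density of $T_{\DA}(b,\cdot)$ at $b'$ is at least $\int f(b'\mid\theta)h(\theta)\,d\theta>0$. Thus $\{V\le v\}$ is small, and Lemma \ref{lem:drift} applies. \qed

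\end{document}
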